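# Auto-Train-Once with a Live Controller: Tight Convergence Rates for Network Pruning under Changing Masks

Claude

*Autonomous unpublished manuscript*

## Abstract

Controller-guided pruning trains a network under a group-sparsity penalty whose mask is revised during training. The convergence theorem of Auto-Train-Once (ATO) gives the rate $\tilde O(T^{-1/4})$, but it treats the mask as fixed. We remove this hypothesis without assuming bounded weights or gradients. If an arbitrary adaptive controller prunes new groups at $S$ steps, the worst-case rate of ATO is $\tilde\Theta(T^{-2^{-S}/4})$. Thus every pruning update halves the exponent, and about $\log_2\log_2T$ updates can prevent convergence. We then add a reset rule that attains $O(((S+1)/T)^{1/4})$ with one sample per step and no knowledge of $S$, for both SGD-type and Adam-type updates. Finally, we prove that the minimax rate over all randomized methods is $\Theta((\min\{S+1,W\}/T)^{1/4})$, where $W$ is the size of the largest antichain of admissible masks.

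## 1. Introduction

Structural pruning removes whole channels from a deep network to reduce its cost. Only-Train-Once [4] does this in one training run by driving groups of weights to zero. In Auto-Train-Once, Wu et al. [19] let a controller network decide which groups are penalized and revise that decision during training.

Their Theorem 1 bounds the average norm of the gradient mapping by $O(\sqrt{\log T}\,T^{-1/4})$ with a constant batch size. As their supplement states, the proof regards the regularizer as static. It therefore leaves out the controller, which is what distinguishes ATO from its predecessors.

This omission affects the rate. An unpenalized group can travel far along an almost flat direction. Penalizing it then raises the objective by much more than the initial gap, and the added energy can drive another group still farther. We determine the cost of this effect and how much of it can be avoided.

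Our contributions are the following.

1) We bound the rate of unmodified ATO for every controller and prove that the exponent is exact. The case of a fixed mask recovers the theorem of [19].

2) We propose ATO with resets. For $S$ pruning updates, it reduces the sample complexity from $\tilde\Theta(\varepsilon^{-4\cdot2^S})$ to $O((S+1)\varepsilon^{-4})$.

3) For every family of masks, we find the large-$T$ minimax rate up to an absolute constant. It is governed by the width of the family as a partially ordered set.

**Table 1.** Average stationarity after $T$ stochastic gradients.

| Method | Mask | Rate |
|---|---|---|
| ATO [19] | fixed | $\tilde O(T^{-1/4})$ |
| Proximal momentum [8] | fixed | $O(T^{-1/4})$ |
| ATO (Theorems 1, 2) | $S$ pruning updates | $\tilde\Theta(T^{-2^{-S}/4})$ |
| ATO with resets (Theorem 3) | $S$ pruning updates | $O(((S+1)/T)^{1/4})$ |
| Best possible (Theorem 4) | $S$ pruning updates, width $W$ | $\Theta((\min\{S+1,W\}/T)^{1/4})$ |

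## 2. Related Works

For a fixed convex regularizer, Ghadimi, Lan and Zhang [10] obtain sample complexity $O(\varepsilon^{-4})$ with large batches. Gao, Rodomanov and Stich [8] obtain it with Polyak momentum and any batch size. Li, Tsuchiya and Yamanishi [15] treat nonsmooth losses. The order $\varepsilon^{-4}$ is optimal by Arjevani et al. [1], whose proof builds on the chain function of Carmon et al. [3]. The static exponent therefore cannot be improved under the assumptions of [19].

Changing objectives are studied in online nonconvex optimization. Hazan, Singh and Zhang [14] and Hallak, Mertikopoulos and Cevher [13] measure stationarity for window averages of bounded losses, with a fixed constraint or regularizer. Guan, Zhou and Liang [11] remove the window and show that online gradient descent is optimal in their model, where the variation of function values is controlled. Hallak [12] treats composite objectives under temporal regularity conditions. In our setting, one mask change already has infinite variation in the supremum norm, and continuing to descend is far from optimal. Moreover, our lower bounds must use a single loss for all rounds, since only a known penalty changes.

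Several ingredients below are borrowed. Splitting the momentum error into noise and drift follows Cutkosky and Mehta [5]. Restarting under nonstationarity is used by Besbes, Gur and Zeevi [17]. Warm starts along decreasing penalties are standard [7], and validation on fresh samples appears in [9]. The example in Theorem 2 resembles a flashing ratchet [16]. The lower bound in Theorem 4 adapts the chain and Bernoulli oracle of [3, 1], and adds a selector that makes incomparable masks require different chains.

## 3. Proposed Method

### 3.1 Zero-Invariant Groups

Let $z$ be the vector of weights. Let $\mathcal G$ consist of $K$ disjoint groups of coordinates, such as the zero-invariant groups of [4]. Coordinates outside these groups are never pruned. A mask $w\in\{0,1\}^K$ keeps group $g$ if $w_g=1$ and prunes it otherwise. For $\lambda>0$, the objective is

$$\mathcal J_w(z)=\mathcal L(z)+r_w(z),\qquad r_w(z)=\lambda\sum_{g\in\mathcal G}(1-w_g)\|z_g\|. \tag{1}$$

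Masks belong to a family $\mathcal C\subseteq\{0,1\}^K$, ordered coordinatewise. Let $\Lambda>0$ be a common Lipschitz constant of the $r_w$, $w\in\mathcal C$. One can always take $\Lambda=\lambda\sqrt K$.

### 3.2 Controller Network

Before step $t$, the controller chooses $w_t\in\mathcal C$. It may use the whole past and its own randomness. This includes the trained controller of [19], with the warm-up phase represented by the all-ones mask.

**Definition 1.** A step $t\ge2$ is a *pruning update* if $w_t$ prunes a group that $w_{t-1}$ keeps. The *width* $W$ of $\mathcal C$ is the largest number of pairwise incomparable masks in $\mathcal C$.

Mask changes that only restore groups are not counted.

### 3.3 Auto-Train-Once with Resets

Let $\hat z_t$ be the weights produced by step $t-1$. The new mask changes the objective there by

$$\Gamma_t=r_{w_t}(\hat z_t)-r_{w_{t-1}}(\hat z_t).$$

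This number can be computed without data, and it is positive only at pruning updates. Algorithm 1 resets when the accumulated change exceeds the initial gap $\Delta$. Its other parameters are defined in Section 4.

**Algorithm 1 (ATO with resets).**

*Input:* $z_1,T,L,\sigma,\Delta,\epsilon$. *Initialization:* $k=1$, $i=0$, $D=0$.

For $t=1,\dots,T$:

1. Receive $w_t$. If $t\ge2$, set $z_t=\hat z_t$ and $D\leftarrow D+\Gamma_t$.
2. If $D>\Delta$, replace $z_t$ by any point $z$ with $\mathcal J_{w_t}(z)\le\mathcal J_{w_t}(z_1)$, and set $k\leftarrow k+1$, $i\leftarrow0$, $D\leftarrow0$.
3. Set $i\leftarrow i+1$ and
$$a_t=\min\Big\{1,\sqrt{\tfrac{kL\Delta}{\sigma^2T}}\Big\},\qquad \eta_t=\frac{\epsilon a_t}{4L},\qquad \alpha_t=\max\{1/i,\,a_t\}.$$
4. Compute $m_t$ and $\hat z_{t+1}$ by (2).

The point $z_1$ is always a valid reset. Another candidate is $\hat z_t$ with its pruned groups set to zero. The penalty vanishes there, so this point is valid whenever the masked network's loss is at most the initial objective. In that case all kept weights are retained.

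## 4. Convergence and Complexity Analysis

### 4.1 Stochastic Mirror Descent Method

We use the mirror descent form of ATO analyzed in [19]. Let $G_t$ be a stochastic gradient at $z_t$. Let $A_t\succeq\epsilon I$, with $\epsilon>0$, be any symmetric matrix, which may depend on $G_t$. With $\alpha_1=1$, a step is

$$\begin{aligned}
m_t&=(1-\alpha_t)m_{t-1}+\alpha_tG_t,\qquad \hat z_{t+1}=\Pi_t(m_t),\\
\Pi_t(m)&=\arg\min_z\Big\{\langle m,z\rangle+\frac{(z-z_t)^\top A_t(z-z_t)}{2\eta_t}+r_{w_t}(z)\Big\}.
\end{aligned}\tag{2}$$

The non-adaptive case is $A_t=I$, $\epsilon=1$. The Adam-type case takes $A_t$ diagonal, with entries equal to $\epsilon$ plus the square roots of the second-moment estimates.

By *ATO* we mean (2) with $z_{t+1}=\hat z_{t+1}$, deterministic steps $0<\eta_t\le\epsilon/(4L)$, and $\alpha_{t+1}=4L\eta_t/\epsilon$.

### 4.2 Convergence Metrics and Analysis

Our metric is the gradient mapping of [19], taken for the current mask:

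$$\mathcal P_t=\frac{z_t-\Pi_t(\nabla\mathcal L(z_t))}{\eta_t}.$$

Assumptions 1–3, stated in Section 7, hold throughout. They say that the stochastic gradients are unbiased with variance at most $\sigma^2$, that $\mathcal L$ is $L$-smooth, and that the initial gap is at most $\Delta$. All proofs are in the supplementary material. Write $\tau=\sum_{t=1}^T\eta_t$.

**Theorem 1.** *Run ATO with any controller that makes at most $S$ pruning updates, and put*

$$\delta^2=\frac1\tau\Big(4\epsilon\Delta+\frac{2\epsilon\sigma^2}{L}+\frac{32L\sigma^2}{\epsilon}\sum_{t=1}^T\eta_t^2\Big).$$

*Then*

$$\Big(\frac1\tau\sum_{t=1}^T\eta_t\,\mathbb E\|\mathcal P_t\|^2\Big)^{1/2}\le\frac{2\delta+10\,\Lambda^{1-2^{-S}}\delta^{2^{-S}}}{\epsilon}. \tag{3}$$

*For the schedule $\eta_t=\hat c/\sqrt{\bar c+t}$ of [19], it follows that*

$$\frac1T\sum_{t=1}^T\mathbb E\|\mathcal P_t\|=O\Big(\big(\sqrt{\log T}\,T^{-1/4}\big)^{2^{-S}}\Big).$$

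The exponent is exact, even without noise and even if the mask is frozen early.

**Theorem 2.** *There are an absolute constant $c>0$ and a threshold $\tau_0(L,\Delta,\lambda)$ with the following property. Let $S\ge1$, and run ATO with $A_t=I$, $\epsilon=1$, exact gradients, and any nonincreasing schedule with $\tau\ge\tau_0$. There are a loss and a mask sequence with at most $S$ pruning updates, constant for $t>T/4$, such that*

$$\|\mathcal P_t\|\ge c\,\lambda^{1-2^{-S}}\big(\sqrt{\Delta/\tau}\big)^{2^{-S}}\qquad\text{for all }T/4<t\le T.$$

*The masks can be chosen to prune at most one group at a time, so that $\Lambda=\lambda$. Alternatively, they can be chosen never to restore a group.*

For $\sigma=0$ this matches (3) up to a constant independent of $S$. When $S\ge\log_2\log_2(\lambda^2\tau/\Delta)$, the lower bound is at least $c\lambda/\sqrt2$. Resets remove this obstruction.

**Theorem 3.** *Run Algorithm 1 with any controller. Let $N$ be one plus the expected number of resets. Then*

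$$\frac{\epsilon^2}{T}\sum_{t=1}^T\mathbb E\|\mathcal P_t\|^2\le130\,\sigma\sqrt{\frac{L\Delta N}{T}}+\frac NT\Big(50L\Delta+30\sigma^2\ln\frac{eT}{N}\Big), \tag{4}$$

*and*

$$N\le1+\mathbb E\sum_{t=2}^T\min\{1,(\Gamma_t)_+/\Delta\}.$$

*In particular, if the expected number of pruning updates is at most $S$, then $\frac1T\sum_t\mathbb E\|\mathcal P_t\|=O(((S+1)/T)^{1/4})$.*

To compare with all methods, fix $\mathcal C$, $S$ and positive $\lambda,L,\Delta,\sigma$. In each round a method sees $w_t$, reports a point $z_t$, and requests one stochastic gradient at any point. It may be randomized and may know all these parameters and $T$. Define

$$\mathcal P_w(z)=4L\Big(z-\operatorname{prox}_{r_w/(4L)}\big(z-\tfrac1{4L}\nabla\mathcal L(z)\big)\Big),\qquad
\mathfrak R_T=\inf_{\text{method}}\ \sup\ \frac1T\sum_{t=1}^T\mathbb E\|\mathcal P_{w_t}(z_t)\|.$$

The supremum ranges over dimensions, group sizes, losses and oracles satisfying Assumptions 1–3, and controllers with at most $S$ pruning updates.

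**Theorem 4.** *Let $W_S=\min\{S+1,W\}$. There are absolute constants $c,C>0$ such that, for all $S\ge0$ and $T\ge T_0(K,\lambda,L,\Delta,\sigma)$,*

$$c\Big(\frac{W_SL\Delta\sigma^2}{T}\Big)^{1/4}\le\mathfrak R_T\le C\Big(\frac{W_SL\Delta\sigma^2}{T}\Big)^{1/4}.$$

*The lower bound uses a mask sequence known in advance. It holds once $T\ge C'K^6W_S$, where $C'$ depends only on $\lambda,L,\Delta,\sigma$.*

**Remark 1 (Complexity).** For fixed $S$, ATO with its original schedule needs $\tilde\Theta(\varepsilon^{-4\cdot2^S})$ samples in the worst case to reach average stationarity $\varepsilon$. As $\varepsilon\to0$, the optimal number is $\Theta(W_SL\Delta\sigma^2\varepsilon^{-4})$. Algorithm 1 attains it when $S<W$, and Algorithm 2 in Section 6 attains it otherwise.

**Remark 2 (Width).** A nested family has $W=1$, so the static rate is attainable even if the mask changes at every step. For $\mathcal C=\{0,1\}^K$, Sperner's theorem [18] gives $W=\binom K{\lfloor K/2\rfloor}$.

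## 5. Conclusion

We extended the convergence theorem of ATO to changing masks. Each pruning update halves the worst-case exponent of the original method. Resets restore the exponent $1/4$, and the unavoidable factor in sample complexity is $\min\{S+1,W\}$.

The results concern the proximal update (2), not the half-space projector. The lower bounds are worst-case over controllers, and we do not claim that the particular network trained in [19] produces such mask sequences. We report no experiments.

## References

[1] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[2] A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

[3] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[4] T. Chen et al. Only train once: A one-shot neural network training and pruning framework. *NeurIPS*, 2021.

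[5] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[6] R. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.*, 1950.

[7] J. Friedman, T. Hastie, R. Tibshirani. Regularization paths for generalized linear models via coordinate descent. *J. Stat. Softw.*, 2010.

[8] Y. Gao, A. Rodomanov, S. Stich. Non-convex stochastic composite optimization with Polyak momentum. *ICML*, 2024.

[9] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[10] S. Ghadimi, G. Lan, H. Zhang. Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*, 2016.

[11] Z. Guan, Y. Zhou, Y. Liang. On the hardness of online nonconvex optimization with single oracle feedback. *ICLR*, 2024.

[12] N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.

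[13] N. Hallak, P. Mertikopoulos, V. Cevher. Regret minimization in stochastic non-convex learning via a proximal-gradient approach. *ICML*, 2021.

[14] E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.

[15] M. Li, T. Tsuchiya, K. Yamanishi. Composite online-to-nonconvex conversion with optimal oracle complexity. arXiv:2610.12328, 2026.

[16] P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Phys. Rep.*, 2002.

[17] O. Besbes, Y. Gur, A. Zeevi. Non-stationary stochastic optimization. *Oper. Res.*, 2015.

[18] E. Sperner. Ein Satz über Untermengen einer endlichen Menge. *Math. Z.*, 1928.

[19] X. Wu, S. Gao, Z. Zhang, Z. Li, R. Bao, Y. Zhang, X. Wang, H. Huang. Auto-Train-Once: Controller network guided automatic network pruning from scratch. *CVPR*, 2024. arXiv:2403.14729.

---

# Supplementary Material

## 6. Implementation Details

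Dilworth's theorem [6] states that a finite partially ordered set of width $W$ can be partitioned into $W$ chains. Fix such a partition of $\mathcal C$. The following procedure stores one point $z^w$ for each mask. It is designed to save samples, and its storage grows with $|\mathcal C|$.

**Algorithm 2 (Chain sweep with accuracy $\varepsilon$).** Put $n=\lceil2WL\Delta/(|\mathcal C|\varepsilon^2)\rceil$. For each chain, start at $z_1$ with the smallest (most pruned) mask $w$. Repeat the following block until the chain is exhausted.

1. Continue from the current point with $n$ proximal gradient steps on $\mathcal J_w$. Use step size $1/(4L)$ and fresh batches of size $\lceil\sigma^2/\varepsilon^2\rceil$.
2. Choose $z$ uniformly from the $n$ points at which these gradients were taken.
3. Compute $\hat{\mathcal P}$ by the formula for $\mathcal P_w(z)$, replacing the gradient by the mean of $\lceil|\mathcal C|\sigma^2/\varepsilon^2\rceil$ fresh samples.
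4. If $\|\hat{\mathcal P}\|^2\le28\varepsilon^2$, store $z^w=z$ and pass to the next larger mask of the chain.

## 7. Theoretical Analysis

Let $(\mathcal F_t)$ be a filtration for which $z_t,w_t,\eta_t,\alpha_t$ are $\mathcal F_{t-1}$-measurable and $G_t,A_t$ are $\mathcal F_t$-measurable.

**Assumption 1 (Unbiased gradient and bounded variance).** The noise $\zeta_t=G_t-\nabla\mathcal L(z_t)$ satisfies $\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=0$ and $\mathbb E[\|\zeta_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2$. The same holds at any other query point. For batch size $b$, replace $\sigma^2$ by $\sigma^2/b$.

**Assumption 2 (Lipschitz gradient).** The map $\nabla\mathcal L$ is $L$-Lipschitz.

**Assumption 3 (Initial gap).** With $\mathcal J^*=\min_{w\in\mathcal C}\inf_z\mathcal J_w(z)$, the given initial point $z_1$ satisfies $\mathcal J_w(z_1)-\mathcal J^*\le\Delta$ for all $w\in\mathcal C$, where $\Delta>0$.

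For a single mask these are the hypotheses used in [19]. We abbreviate

$$\mathcal J_t=\mathcal J_{w_t},\quad r_t=r_{w_t},\quad a_t=\frac{4L\eta_t}\epsilon\le1,\quad v_t=\frac{z_t-\hat z_{t+1}}{\eta_t},\quad e_t=m_t-\nabla\mathcal L(z_t).$$

### 7.1 Basic Lemmas

The first lemma is standard [10].

**Lemma 1.** *We have $\epsilon\|\mathcal P_t-v_t\|\le\|e_t\|$ and*

$$\mathcal J_t(\hat z_{t+1})\le\mathcal J_t(z_t)-\tfrac78\epsilon\eta_t\|v_t\|^2+\eta_t\|e_t\|\|v_t\|.$$

*Proof.* Optimality gives $A_tv_t-m_t\in\partial r_t(\hat z_{t+1})$, and the analogous inclusion holds at $\Pi_t(\nabla\mathcal L(z_t))$. Monotonicity of $\partial r_t$ yields $\epsilon\|v_t-\mathcal P_t\|^2\le\langle e_t,v_t-\mathcal P_t\rangle$, which proves the first claim. The subgradient inequality gives

$$r_t(\hat z_{t+1})\le r_t(z_t)+\eta_t\langle m_t,v_t\rangle-\epsilon\eta_t\|v_t\|^2.$$

Add the smoothness inequality for $\mathcal L$ and use $L\eta_t/2\le\epsilon/8$. ∎

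Call an interval of steps $t_0,\dots,n$ a *run* if $\alpha_{t_0}=1$ and, for $t_0\le t<n$, both $z_{t+1}=\hat z_{t+1}$ and $a_t\le\alpha_{t+1}\le1$. Masks may change within a run. Every initial segment of ATO is a run, and the resets divide Algorithm 1 into runs.

Set $\nu_0=0$ and $\nu_t=(1-\alpha_t)\nu_{t-1}+\alpha_t\zeta_t$. On a run, define $\beta_t\ge0$ by

$$\beta_{t_0}=0,\qquad\beta_{t+1}^2=(1-a_t)\beta_t^2+a_t\epsilon^2\|v_t\|^2/16.$$

The next lemma holds on every sample path, which lets us handle adaptive update times.

**Lemma 2.** *On a run,*

$$\mathcal J_t(\hat z_{t+1})+\frac{\beta_{t+1}^2}{2L}\le\mathcal J_t(z_t)+\frac{\beta_t^2}{2L}-\frac{\epsilon\eta_t}2\|v_t\|^2+\frac{2\eta_t}\epsilon\|\nu_t\|^2. \tag{5}$$

*With sums taken over the run,*

$$\epsilon\Big(\sum\eta_t\|\mathcal P_t\|^2\Big)^{1/2}\le\frac{5\epsilon}4\Big(\sum\eta_t\|v_t\|^2\Big)^{1/2}+\Big(\sum\eta_t\|\nu_t\|^2\Big)^{1/2}. \tag{6}$$

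*Proof.* The drift $b_t=e_t-\nu_t$ satisfies $b_{t_0}=0$ and

$$b_{t+1}=(1-\alpha_{t+1})\big(b_t+\nabla\mathcal L(z_t)-\nabla\mathcal L(z_{t+1})\big).$$

Hence $\|b_{t+1}\|\le(1-a_t)\|b_t\|+a_t\epsilon\|v_t\|/4$. Convexity of the square and induction give $\|b_t\|\le\beta_t$. By Young's inequality,

$$\|e_t\|\|v_t\|\le\frac2\epsilon(\beta_t^2+\|\nu_t\|^2)+\frac\epsilon4\|v_t\|^2.$$

Also,

$$\frac{\beta_{t+1}^2-\beta_t^2}{2L}=\eta_t\Big(\frac\epsilon8\|v_t\|^2-\frac2\epsilon\beta_t^2\Big).$$

These two relations and Lemma 1 give (5). Summing the last identity gives $\sum\eta_t\beta_t^2\le\frac{\epsilon^2}{16}\sum\eta_t\|v_t\|^2$. Since $\epsilon\|\mathcal P_t\|\le\epsilon\|v_t\|+\beta_t+\|\nu_t\|$, Minkowski's inequality gives (6). ∎

### 7.2 Proof of Theorem 1

Fix a sample path. Let its pruning updates be $t_1<\dots<t_{S'}$, where $S'\le S$, and put $t_0=1$ and $t_{S'+1}=T+1$. Define

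$$E_k=\sum_{t<t_{k+1}}\eta_t\|v_t\|^2,\qquad E_{-1}=0,\qquad B=\Delta+\frac2\epsilon\sum_{t=1}^T\eta_t\|\nu_t\|^2.$$

By Cauchy–Schwarz, the path from $z_1$ to $z_{t_k}$ has length at most $\sqrt{\tau E_{k-1}}$. Since $\Gamma_t\le0$ for $t_k<t<t_{k+1}$,

$$\begin{aligned}
\sum_{2\le t<t_{k+1}}\Gamma_t\le\sum_{t=2}^{t_k}\Gamma_t
&=r_{t_k}(z_{t_k})-r_1(z_1)+\sum_{t<t_k}\big(r_t(z_t)-r_t(z_{t+1})\big)\\
&\le r_{t_k}(z_1)-r_1(z_1)+2\Lambda\sqrt{\tau E_{k-1}}.
\end{aligned}$$

Sum (5) over $t<t_{k+1}$ and use $\mathcal J_{t_k}(z_1)-\mathcal J^*\le\Delta$. This gives

$$\frac\epsilon2E_k\le B+2\Lambda\sqrt{\tau E_{k-1}}.$$

Put $x_k=\epsilon\sqrt{E_k/\tau}$ and $Y=\sqrt{4\epsilon B/\tau}$. Then $x_0\le Y$ and

$$x_k^2\le Y^2/2+4\Lambda x_{k-1}\le\max\{Y^2,8\Lambda x_{k-1}\}.$$

If $Y\ge8\Lambda$, induction gives $x_k\le Y$. Otherwise it gives $x_k\le8\Lambda\,(Y/(8\Lambda))^{2^{-k}}$, which increases with $k$. In both cases,

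$$\frac{\epsilon^2}\tau\sum_{t=1}^T\eta_t\|v_t\|^2\le Y^2+(8\Lambda)^{2(1-2^{-S})}(Y^2)^{2^{-S}}. \tag{7}$$

Assumption 1 gives $\mathbb E\|\nu_1\|^2\le\sigma^2$ and $\mathbb E\|\nu_{t+1}\|^2\le(1-a_t)\mathbb E\|\nu_t\|^2+a_t^2\sigma^2$. Telescoping,

$$\sum_{t=1}^Ta_t\,\mathbb E\|\nu_t\|^2\le\sigma^2\Big(1+\sum_{t=1}^Ta_t^2\Big).$$

Thus $\mathbb EY^2\le\delta^2$ and $\tau^{-1}\sum\eta_t\mathbb E\|\nu_t\|^2\le\delta^2/8$. Apply Jensen's inequality to (7), and take $L^2$ norms in (6). The left side of (3), multiplied by $\epsilon$, is at most

$$\tfrac54\big(\delta+(8\Lambda)^{1-2^{-S}}\delta^{2^{-S}}\big)+\delta/\sqrt8.$$

This proves (3).

For $\eta_t=\hat c/\sqrt{\bar c+t}$ we have $T\eta_T\le\tau\le2T\eta_T$ and $\sum\eta_t^2\le\hat c^2\ln(1+T/\bar c)$. Hence $1/T\le2\eta_t/\tau$ and $\delta=O(\sqrt{\log T}\,T^{-1/4})$. Cauchy–Schwarz gives the last claim. ∎

### 7.3 Proof of Theorem 2

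Both lower bounds use two fixed $C^\infty$ functions on $\mathbb R$:

- $\theta$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $q$ is nonincreasing, equals $2-s$ for $s\le1$, and equals $0$ for $s\ge3$.

For $A_t=I$ and step $\eta$, the gradient mapping in an unpenalized coordinate is $\partial_i\mathcal L$. In a pruned group consisting of one coordinate $z_i$, soft thresholding gives

$$[\mathcal P]_i=\operatorname{median}\{\partial_i\mathcal L-\lambda,\ z_i/\eta,\ \partial_i\mathcal L+\lambda\}\ge\min\{z_i/\eta,\ \partial_i\mathcal L+\lambda\}. \tag{8}$$

**The loss.** Let $R_0,\dots,R_S$ be positive scales with $R_k\ge16R_{k-1}$, chosen below. For $1\le k\le S$, set

$$h_k(s)=R_{k-1}\,\theta\Big(\frac{4s}{R_{k-1}}-1\Big)\Big[q\Big(\frac s{R_k}\Big)+4\theta\Big(2-\frac{2s}{R_{k-1}}\Big)\Big].$$

This is a bump followed by a long gentle slope. It is nonnegative and supported in $[R_{k-1}/4,3R_k]$, so each $s$ lies in at most two supports. For an absolute constant $C_1$:

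- **(a)** $\sum_k|h_k'|\le C_1$ and $\sum_k|h_k''|\le C_1/R_0$.
- **(b)** $h_k$ is nonincreasing on $[R_{k-1}/2,\infty)$, with $h_k(R_{k-1}/2)\ge5R_{k-1}$ and $h_k(R_{k-1})\le2R_{k-1}$.
- **(c)** On $[R_{k-1}/2,R_k]$, we have $h_k\ge R_{k-1}$ and $h_k'\le-R_{k-1}/R_k$.

Put $\kappa=L/(2(1+C_1)^2)$. Let $\rho$ be the Huber function with $\rho(0)=0$ whose derivative at $x$ is $\kappa x$ clipped to $[-2\lambda,2\lambda]$. For $z=(s,y_1,\dots,y_S)$, define

$$\mathcal L(z)=\frac\Delta2q(s/R_0)+\sum_{k=1}^S\rho\big(y_k-h_k(s)\big).$$

Each $y_k$ is a group, and $s$ is never pruned. Start at $z_1=0$. Since $\mathcal L\ge0$ and $\mathcal L(0)=\Delta$, Assumption 3 holds.

By (a), the gradient has Lipschitz constant at most

$$\kappa(1+C_1)^2+2\lambda C_1/R_0+\Delta\|q''\|_\infty/(2R_0^2).$$

We take $R_0$ large enough that this is at most $L$ and that $R_0\ge\lambda/\kappa$. The tangents to $\rho$ of slope $\pm\lambda$ then give

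$$\rho(x)\ge\lambda|x|-\lambda^2/(2\kappa)\ge\lambda|x|-\lambda R_0/2. \tag{9}$$

**The scales.** Let $Q=\lambda^2\tau/\Delta$. We may assume $S\le\lceil\log_2\log_2Q\rceil$. Indeed, at that value $Q^{-2^{-S-1}}\ge2^{-1/2}$, so the same example serves all larger $S$ after reducing $c$.

Put $c_1=1/(6(1+C_1))$, $c_0=c_1^2/56$ and $\mu=16^S/(c_0Q)$. Since $16^S\le16\log_2^4Q$, we have $\mu\le1$ when $\tau_0$ is large. Define

$$H_k=c_0\lambda^2\tau\,16^{k-S}\mu^{2^{-k}}\quad(0\le k\le S),\qquad R_k=\frac{H_{k+1}}{3\lambda}\quad(k<S),\qquad R_S=\sqrt{5\tau H_S}.$$

Then $H_0=\Delta$ and $H_{k+1}\ge16H_k$. Hence $R_k\ge16R_{k-1}$ for $k<S$, and the case $k=S$ follows from $H_S\le c_0\lambda^2\tau$. Direct substitution gives

$$\frac{R_k^2}{H_k}=\frac{c_0\tau}9\,16^{k-S+2}\quad(k<S),\qquad\sum_{k<S}\frac{R_k^2}{H_k}\le2c_0\tau. \tag{10}$$

In particular, $R_0\to\infty$ as $\tau\to\infty$, uniformly over the allowed $S$. The requirements on $R_0$ therefore hold for large $\tau_0$.

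**The masks.** In stage $0$ nothing is pruned. For $k<S$, stage $k+1$ begins at the first step after the start of stage $k$ at which $s_t\ge R_k$. In stage $k\ge1$, group $k$ is pruned and all later groups are kept. The earlier groups are either all kept or all pruned, and the proof covers both choices. Since the dynamics are deterministic, this defines a fixed mask sequence.

**Step 1: energy.** Let $\Omega_t=\mathcal J_t(z_t)+\beta_t^2/(2L)$. We claim that $\Omega_t\le H_k$ in stage $k$. By (5) with $\nu_t=0$, it suffices to check the first step of each stage. For stage $0$, we have $\Omega_1=\Delta$.

At the start of stage $k\ge1$, we have $s\ge R_{k-1}$ and $\rho(y_k-h_k(s))\le H_{k-1}$. By (b) and (9), the new penalty is

$$\lambda|y_k|\le2\lambda R_{k-1}+H_{k-1}+\lambda R_0/2.$$

Since $H_{k-1}\le\frac3{16}\lambda R_{k-1}$, we get $\Omega_t\le2H_{k-1}+\frac52\lambda R_{k-1}\le H_k$. This proves the claim.

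Summing (5) within each stage and then using (6), we obtain

$$\sum_{\text{stages}\le k}\eta_t\|v_t\|^2\le4H_k,\qquad\sum_{\text{stages}\le k}\eta_t\|\mathcal P_t\|^2\le7H_k. \tag{11}$$

Also by (5), every step of stage $k$ satisfies $\|z_{t+1}-z_t\|^2\le H_k/(2L)$.

**Step 2: location.** For $k<S$, this step length is at most $R_k$. So stage $k+1$ starts with $s<2R_k<R_{k+1}$. By induction, $s_t<R_k$ throughout each stage $k<S$. In stage $S$, (11) bounds the total path length by $\sqrt{4\tau H_S}<R_S$, so $s_t<R_S$ as well.

Next let $k\ge1$. The function $\mathcal J_t+\frac L2\|\cdot\|^2$ is convex. Therefore, on the segment $[z_t,z_{t+1}]$ of a step in stage $k$,

$$\mathcal J_t\le H_k+\tfrac L8\|z_{t+1}-z_t\|^2\le\tfrac{17}{16}H_k<4\lambda R_{k-1}.$$

On the hyperplane $s=R_{k-1}/2$, however, (b) and (9) give

$$\mathcal J_t\ge\rho(y_k-h_k(s))+\lambda|y_k|\ge\tfrac92\lambda R_{k-1}.$$

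No step of stage $k$ can cross this hyperplane. Hence $s_t\in[R_{k-1}/2,R_k]$ throughout stage $k$.

**Step 3: residual.** We show that in stage $k$,

$$\pi:=\|\mathcal P_t\|\ge c_1H_k/R_k. \tag{12}$$

Write $f_j=\rho'(y_j-h_j(s))=\partial_{y_j}\mathcal L$. The coordinate $s$ is unpenalized, so

$$-\pi\le\partial_s\mathcal L=\frac\Delta{2R_0}q'(s/R_0)-\sum_jf_jh_j'(s). \tag{13}$$

If group $j$ is kept, then $|f_j|\le\pi$. If it is pruned, then $h_j'(s)\le0$ by (b), and $f_j\le\pi$. Indeed, $f_j>0$ implies $y_j\ge f_j/\kappa$, so (8) and $\kappa\eta_t\le1$ give $\pi\ge f_j$. In every case, $-f_jh_j'\le\pi|h_j'|$.

In stage $0$ we have $q'(s/R_0)=-1$. So (13) gives $(1+C_1)\pi\ge\Delta/(2R_0)$, which implies (12).

In stage $k\ge1$, we may assume $\pi<\lambda/2$, since otherwise (12) is immediate. If $f_k>-\lambda/2$, then (c) gives $y_k>R_{k-1}-\lambda/(2\kappa)\ge\lambda/(2\kappa)$, and (8) gives $\pi\ge\lambda/2$. Hence $f_k\le-\lambda/2$. Now (c) and (13) give $(1+C_1)\pi\ge\lambda R_{k-1}/(2R_k)$, which is (12).

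**Step 4: duration.** By (11) and (12), the step sizes in stage $k$ sum to at most $7R_k^2/(c_1^2H_k)$. By (10), the stages before $S$ use total step size at most $14c_0\tau/c_1^2=\tau/4$. Since the schedule is nonincreasing, these stages contain at most $T/4$ steps.

Every $t>T/4$ therefore lies in stage $S$. There, (12) and $\mu\ge1/Q$ give

$$\|\mathcal P_t\|\ge c_1\sqrt{H_S/(5\tau)}\ge c_1\sqrt{c_0/5}\;\lambda\,Q^{-2^{-S-1}}.$$

This is the claimed bound. ∎

### 7.4 Proof of Theorem 3

Let the resets divide the steps into $\mathcal N$ runs, so that $N=\mathbb E\mathcal N$. Let run $k$ have length $T_k$, and let $a_{(k)}$ be the value of $a_t$ on it.

A run starts with objective at most $\mathcal J^*+\Delta$, and the changes $\Gamma_t$ inside it sum to at most $\Delta$. Summing (5) over the run gives

$$\epsilon^2\sum\|v_t\|^2\le\frac{16L\Delta}{a_{(k)}}+4\sum\|\nu_t\|^2.$$

Square (6) and add over the runs:

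$$\epsilon^2\sum_{t=1}^T\|\mathcal P_t\|^2\le50L\Delta\sum_{k=1}^{\mathcal N}\frac1{a_{(k)}}+15\sum_{t=1}^T\|\nu_t\|^2. \tag{14}$$

The definition of $a_{(k)}$ gives $\sum_k1/a_{(k)}\le\mathcal N+2\sigma\sqrt{\mathcal NT/(L\Delta)}$.

To bound the noise, put $n_t=1/\alpha_t$. This variable is $\mathcal F_{t-1}$-measurable, and $1\le n_t\le n_{t-1}+1$ for $t\ge2$, including at resets. The function $(n-1)^2/n$ increases on $[1,\infty)$. Therefore

$$\mathbb E\big[n_t\|\nu_t\|^2\mid\mathcal F_{t-1}\big]\le\frac{(n_t-1)^2}{n_t}\|\nu_{t-1}\|^2+\alpha_t\sigma^2\le\big(n_{t-1}-\tfrac12\big)\|\nu_{t-1}\|^2+\alpha_t\sigma^2.$$

Together with $\mathbb E\|\nu_1\|^2\le\sigma^2$, this telescopes to $\sum_t\mathbb E\|\nu_t\|^2\le2\sigma^2\,\mathbb E\sum_t\alpha_t$. By concavity of the logarithm,

$$\sigma^2\sum_t\alpha_t\le\sigma^2\sum_k\ln(eT_k)+\sigma^2Ta_{(\mathcal N)}\le\sigma^2\mathcal N\ln\frac{eT}{\mathcal N}+\sigma\sqrt{L\Delta\mathcal NT}.$$

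Insert these bounds into the expectation of (14). The resulting expression is concave in $\mathcal N$, so Jensen's inequality gives (4).

Finally, each reset is triggered by a separate set of changes $\Gamma_t$ whose sum exceeds $\Delta$. On that set, $\sum\min\{1,(\Gamma_t)_+/\Delta\}\ge1$. This proves the bound on $N$, and in particular $N\le S+1$. The stated rate follows from Cauchy–Schwarz and $x\ln(e/x)\le2\sqrt x$ on $(0,1]$. ∎

### 7.5 Proof of Theorem 4: Upper Bound

For a convex regularizer, the norm of the Euclidean gradient mapping is nonincreasing in the step size [2, Theorem 10.9]. So Algorithm 1 with $A_t=I$ has $\|\mathcal P_{w_t}(z_t)\|\le\|\mathcal P_t\|$. Theorem 3 thus settles the case $S+1\le W$ for large $T$. For the other case, put $V=WL\Delta\sigma^2$.

**Lemma 3.** *There is $\varepsilon_0(K,L,\Delta,\sigma)>0$ such that, for $\varepsilon\le\varepsilon_0$, Algorithm 2 uses at most $9V\varepsilon^{-4}$ samples in expectation and satisfies*

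$$\mathbb E\max_{w\in\mathcal C}\|\mathcal P_w(z^w)\|^2\le64\varepsilon^2.$$

*Proof.* For a step $z\to z'$ with gradient error $e$, Lemma 1 gives $\|v\|^2\le8L(\mathcal J_w(z)-\mathcal J_w(z'))+2\|e\|^2$. Hence

$$\|\mathcal P_w(z)\|^2\le16L\big(\mathcal J_w(z)-\mathcal J_w(z')\big)+6\|e\|^2. \tag{15}$$

Let $D$ be the signed decrease of $\mathcal J_w$ in a block. The gradient error $e'$ in its test satisfies $\|\hat{\mathcal P}-\mathcal P_w(z)\|\le\|e'\|$ and has conditional second moment at most $\varepsilon^2/|\mathcal C|$. Conditionally on the earlier blocks, (15) and Markov's inequality give

$$\mathbb E\|\hat{\mathcal P}\|^2\le\frac{32L}n\mathbb ED+14\varepsilon^2,\qquad\Pr(\text{test fails})\le\frac12+\frac{8L\,\mathbb ED}{7n\varepsilon^2}.$$

Passing to a larger mask cannot raise the objective. So, on every sample path, the decreases $D$ over any initial sequence of blocks sum to at most $W\Delta$.

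Let $B$ be the number of blocks and $B_m=\min\{B,m\}$. At most $|\mathcal C|$ tests succeed, so

$$\mathbb EB_m\le|\mathcal C|+\tfrac12\mathbb EB_m+\tfrac47|\mathcal C|.$$

Letting $m\to\infty$ gives $\mathbb EB\le4|\mathcal C|$. The expected number of samples is therefore at most $8V\varepsilon^{-4}+O(\varepsilon^{-2})$ as $\varepsilon\to0$. Moreover,

$$\max_w\|\mathcal P_w(z^w)\|^2\le56\varepsilon^2+2\sum_{\text{tests}}\|e'\|^2,$$

and the last sum has expectation at most $4\varepsilon^2$. ∎

Run sweeps with accuracies $\varepsilon_j=2^{-j}\varepsilon_0$, for $j=0,\dots,J$, using one sample per round. In round $t$, report $z^{w_t}$ from the last completed sweep. Before any sweep is complete, report the initial point. By (15) with $e=0$, its squared residual is at most $16L\Delta$.

Lemma 3 applies to each sweep conditionally on all earlier sweeps. Thus, for every controller,

$$\sum_t\mathbb E\|\mathcal P_{w_t}(z_t)\|^2\le16L\Delta\cdot\frac{9V}{\varepsilon_0^4}+\sum_{j<J}64\varepsilon_j^2\cdot\frac{9V}{\varepsilon_{j+1}^4}+64T\varepsilon_J^2.$$

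Choose $\varepsilon_J$ within a factor of two of $(V/T)^{1/4}$. For large $T$, the right side is at most an absolute constant times $\sqrt{VT}$. Cauchy–Schwarz completes the upper bound. ∎

### 7.6 Proof of Theorem 4: Lower Bound

Here $C$ denotes absolute constants. Choose pairwise incomparable masks $w^1,\dots,w^{W_S}$, and let $U_j$ be the set of groups kept by $w^j$. The controller plays them in turn, each for at least $T/(2W_S)$ rounds. This uses at most $S$ pruning updates.

**Hidden chains.** Let $\varphi(s)=1/(1+e^{-s})$, so that $\varphi'\ge1/6$ on $[-1,1]$. For an integer $d\ge1$ and $0\le k\le d$, put

$$F_k(y)=-\sum_{i=1}^k\theta(2y_{i-1}-1)\varphi(y_i),\qquad y_0=1,\qquad F=F_d.$$

Then $-d\le F\le0$ and $\|\nabla F\|\le C_2\sqrt d$ for an absolute $C_2$. The Hessian is tridiagonal with bounded entries, so its norm is at most $C$.

Draw independent uniform indices $\iota_{j,i}\in\{1,\dots,M\}$ for $j\le W_S$ and $i\le d$, with $M$ chosen below. For $x\in\mathbb R^{d\times M}$, with the Euclidean norm, let $y^j_i(x)=x_{i,\iota_{j,i}}$. Put $R=12(C_2+1)\sqrt d$ and

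$$f_j(x)=\theta(2-\|x\|/R)\,F(y^j(x)).$$

The product rule gives $-d\le f_j\le0$, $\|\nabla f_j\|\le C\sqrt d$ and $\|\nabla^2f_j\|\le C$. We claim that

$$\|\nabla f_j(x)+x/12\|<1/12\quad\Longrightarrow\quad\|x\|<R\ \text{ and }\ y^j_d(x)\ge1. \tag{16}$$

If $\|x\|\ge R$, the cutoff contributes a nonnegative radial derivative, because $F\le0$. So the radial component of the vector in (16) is at least $R/12-C_2\sqrt d\ge1$.

If $\|x\|<R$ and $i$ is the first index with $y_i^j<1$, the corresponding component is at most $-\varphi'(y_i^j)+y_i^j/12$. This is at most $-1/12$, both for $y_i^j\le-1$ and for $-1<y_i^j<1$. This proves (16).

**Selector.** Group $i$ consists of one coordinate $u_i$. For $\varrho>0$, put

$$\psi_j(u)=\prod_{i\in U_j}\theta(u_i/\varrho-2)\prod_{i\notin U_j}\theta(2-u_i/\varrho).$$

Call $j$ *active* at $u$ if $\{i:u_i>2\varrho\}=U_j$. At most one index is active. For an inactive index, $\psi_j$ and all its derivatives vanish at $u$.

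Let $X\in\mathbb R^{d\times M}$ be the unprunable coordinates. Set $\varepsilon=c_2\sqrt{L\Delta/d}$ and $x=(2d\varepsilon/\Delta)X$. Define

$$\mathcal L(u,X)=\frac\Delta{4K}\sum_{i=1}^Kq\Big(\frac{u_i}{3\varrho}\Big)+\frac\Delta{2d}\Big(\sum_j\psi_j(u)f_j(x)+\frac{\|x\|^2}{24}\Big).$$

We have $\mathcal L(0)\le\Delta/2$ and $\mathcal L\ge-\Delta/2$. Hence Assumption 3 holds with initial point $0$.

The $XX$, $uX$ and $uu$ blocks of the Hessian have norms at most

$$Cc_2^2L,\qquad Cc_2\sqrt{KL\Delta}/\varrho,\qquad CK\Delta/\varrho^2,$$

respectively. Also $|\partial_{u_i}\mathcal L|\le C\Delta/\varrho$. Choose a small absolute $c_2$, and let $\varrho$ be a large absolute multiple of $\max\{\Delta/\lambda,\sqrt{K\Delta/L},\lambda/L\}$. Then $\mathcal L$ is $L$-smooth, $|\partial_{u_i}\mathcal L|\le\lambda/2$, and $4L\varrho\ge\lambda$.

**Lemma 4.** *Suppose $\varepsilon\le\min\{\lambda,\Delta/(K\varrho)\}$. If $\|\mathcal P_{w^j}(u,X)\|<\varepsilon/12$, then $\|x\|<R$ and $y_d^j(x)\ge1$.*

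*Proof.* If $u_i\ge\varrho$ for some $i\notin U_j$, then (8) gives a residual of at least $\lambda/2$. So $u_i<\varrho$ outside $U_j$. No other $U_k$ is contained in $U_j$, so no $k\ne j$ is active.

For $i\in U_j$, we have $f_j\,\partial_{u_i}\psi_j\le0$. If $u_i\le3\varrho$, it follows that $\partial_{u_i}\mathcal L\le-\Delta/(12K\varrho)\le-\varepsilon/12$, which is impossible. Thus $u_i>3\varrho$ on $U_j$, and $\psi_j(u)=1$.

The $X$-component of the gradient mapping is now $\varepsilon(\nabla f_j(x)+x/12)$. Apply (16). ∎

**Oracle.** If no index is active or $\|x\|\ge2R$, return the exact gradient. In this case it does not depend on the hidden indices.

Otherwise let $j$ be active, and let $k=\max\{0\le i\le d:y_i^j(x)>1/2\}$. Let $\mathcal L_k$ be the loss with $F$ replaced by $F_k$ in $f_j$, and set $\mathcal L_{d+1}=\mathcal L_d$. The terms of $F$ beyond the $(k+1)$-st vanish at the query, together with their gradients. Hence $\nabla\mathcal L=\nabla\mathcal L_{k+1}$ there.

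A single term of $F$ has bounded value and gradient. So, for an absolute $C_3$,

$$\|\nabla\mathcal L_{k+1}-\nabla\mathcal L_k\|\le C\varepsilon+\frac{C\sqrt K\Delta}{d\varrho}\le C_3\varepsilon.$$

Let $p=C_3^2\varepsilon^2/\sigma^2$, and suppose $p\le1$. Draw a fresh $\xi\sim\operatorname{Bernoulli}(p)$ and return

$$\nabla\mathcal L_k+\frac\xi p\big(\nabla\mathcal L_{k+1}-\nabla\mathcal L_k\big). \tag{17}$$

This estimator is unbiased and has variance at most $\sigma^2$.

**Information.** Keep counters $n_j$, initially zero. After a query of type (17) with $j$ active and $\xi=1$, increase $n_j$ by one, up to $d$. Regard $\iota_{j,1},\dots,\iota_{j,n_j}$ as revealed. Call a queried or reported point *lucky* if $\|x\|<2R$ and $y_i^j(x)>1/2$ for some $j$ and some $i>n_j$.

Consider an idealized interaction in which the maximum defining $k$ is restricted to $i\le n_j$. Its responses use only indices revealed by the end of the query. So, given its history, the unrevealed indices remain independent and uniform.

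A point with $\|x\|<2R$ has at most $16R^2$ coordinates above $1/2$. It is therefore lucky with conditional probability at most $16W_SR^2/M$. There are $2T$ queried or reported points. For $M\ge128TW_SR^2$, none is lucky with probability at least $3/4$. On that event, the real and idealized interactions coincide.

By Markov's inequality, $\sum_jn_j\le4pT$ at the end with probability at least $3/4$. Choose

$$d=\Big\lceil c_2C_3\sqrt{8L\Delta T/(W_S\sigma^2)}\,\Big\rceil,$$

so that $4pT\le W_Sd/2$. With probability at least $1/2$, no point is lucky and at least half of the counters stay below $d$. By Lemma 4, every report for the corresponding masks then has residual at least $\varepsilon/12$. These masks occupy at least $T/4$ rounds, so

$$\frac1T\sum_t\mathbb E\|\mathcal P_{w_t}(z_t)\|\ge\frac\varepsilon{96}.$$

For any given method, some fixed choice of the hidden indices attains this bound.

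Finally, let $T\ge C'K^6W_S$ with $C'$ large. The number inside the ceiling is then at least one, so $\varepsilon$ is within absolute constants of $(W_SL\Delta\sigma^2/T)^{1/4}$. Since $\varrho=O(\sqrt K)$ for fixed $\lambda,L,\Delta$, the requirements $p\le1$ and $\varepsilon\le\min\{\lambda,\Delta/(K\varrho)\}$ also hold. This completes the proof of Theorem 4. ∎
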